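# Polynomial-Time Capacity Bounds for Convex Steganographic Channels with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—Secure capacity measures how much information can be sent past a given steganalyzer when computation is free. This work asks how much of it can be used in polynomial time. The noise before and after the steganalyzer is white Gaussian, and the permissible set is convex and of bounded power. The encoder knows one signal that is safe with a small margin, and the two ends share a key.

If the secure capacity is $C$ nats per sample, then every rate below $\max\{2C^2/(1+2C),\,C-1/(2e)\}$ is achieved by a polynomial-time code. Its encoder uses the steganalyzer as a black box, and its decoder does not use it at all. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time code can guarantee more than $2C^2$ or, for $C\ge\frac12\log2$, more than $C-\frac12\log\frac43$. This holds even if both ends have a full description of the steganalyzer. Under this complexity assumption, the best guaranteed rate is asymptotic to $2C^2$ as $C\to0$, and the largest loss lies between 0.207 and 0.266 bit per sample.

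*Index Terms*—Steganographic capacity, convex steganalyzer, Gaussian channel, polynomial-time codes, hardness of approximation

## I. Introduction

### A. Background

Harmsen and Pearlman [1] define the secure capacity of a channel watched by a fixed steganalyzer. A transmission must be decoded correctly and must not trigger the steganalyzer, which sees the signal after noise has been added. Their formula covers arbitrary steganalyzers and is meant to show how much information a detection algorithm lets through.

The formula is a supremum over all secure input processes, and its achievability is an existence statement. It does not tell an analyst how to evaluate the capacity, or a hider how to reach it. Some restriction is needed before either task is possible, since an arbitrary steganalyzer can make it hard to find even a second permissible signal.

This work treats convex permissible sets. The class includes linear classifiers under a power limit, the variance steganalyzer of [1], and any number of such tests in series. One code works for the entire class. It has positive rate whenever the secure capacity is positive, and it comes within 0.266 bit of capacity.

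The capacity itself is out of reach under a standard complexity assumption. When the capacity is small, the fraction of it that can be guaranteed in polynomial time tends to zero. We determine this decay, including its constant.

### B. Previous Work

Computational limits on steganography were proved in [2], [3] for systems that must imitate a cover distribution. Nelson *et al.* [4] evade convex classifiers with membership queries, but they seek one accepted point rather than a code.

For Gaussian channels with input constraints, Jog and Anantharam [5] bound capacity by volumes of the constraint set and its neighborhoods. Merhav and Shamai [6] develop volume lower bounds for additive constraints. Mourtada [7] expresses minimax regret through the Wills functional. He also characterizes minimax redundancy, which equals the largest mutual information, up to constant factors. These works do not give efficient codes for a general convex constraint. Uncomputability of capacity is known for channels with memory [8], whereas the noise here is memoryless.

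The contributions of this work are the code of Section III and the hardness theorem of Section IV. The inequalities of Section II connect them. Several ideas are borrowed.

- Decoding an auxiliary point near the transmitted signal comes from dirty paper coding [9].
- Selecting samples by a keyed hash is standard in steganography [10], and the concatenation follows Forney [11].
- Lemma 2.2 uses a stochastic coupling in the manner of Eldan [12]. Lemma 2.3 carries the output density of McKellips [13] from intervals to polytopes.
- Hiding points just outside a ball is familiar from lower bounds for the diameter of a convex body [14]. The roundness of Minkowski averages of randomly rotated bodies is studied in [15].

### C. Groundwork

*1) Notation:* Logarithms are natural unless a base is shown. The Euclidean unit ball is $B$, the distance from $z$ to a set $K$ is $d(z,K)$, and $N$ is a standard Gaussian vector. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

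*2) Stego-Channel:* When $x\in\mathbb R^n$ is sent, the steganalyzer sees $Y=x+N_e$ and the decoder sees $Z=Y+N_a$. The noises are independent, white and Gaussian, with variances $\sigma_e^2$ and $\sigma_a^2$. We normalize
$$\sigma_e^2+\sigma_a^2=1 .$$
The variances are fixed, known and rational. Either may be zero.

The steganalyzer is triggered when $Y$ falls outside its *permissible set* $\mathcal P_n$. For a uniform message, $\epsilon_n$ is the probability of error and $\delta_n$ is the probability of detection. The *secure capacity* is the supremum of rates achievable with $\epsilon_n,\delta_n\to0$.

*3) Convex Steganalyzers:* A steganalyzer sequence is *convex with radius $L$* if each $\mathcal P_n$ is closed, convex and contained in $L\sqrt nB$. For $0\le\delta<1/2$, its *safe set* is
$$K_n(\delta):=\{x:\Pr\{x+N_e\in\mathcal P_n\}\ge1-\delta\}.$$
The probability is log-concave in $x$ by Prékopa's theorem [16], so $K_n(\delta)$ is convex. It is closed, and a separating hyperplane shows that $K_n(\delta)\subseteq\mathcal P_n$.

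A *seed* is a sequence of points $x_0\in\mathbb R^n$ with $x_0+\frac1nB\subseteq K_n(\delta_n^0)$ for some $\delta_n^0\to0$. It represents one innocent signal.

*4) Schemes:* A *scheme* is a randomized encoder and decoder that share a random key and run in time polynomial in $n$. Real numbers are carried to polynomially many bits, and rounding is suppressed in the notation.

In a *black-box scheme*, the encoder receives the seed and may ask whether points belong to $\mathcal P_n$. The decoder receives only $Z$ and the key.

### D. Guaranteed Rate

A rate $R$ is *guaranteed at capacity $C$* if, for every $L$ and $\delta>0$, there is a black-box scheme with at least $e^{nR}$ messages such that
$$\limsup\epsilon_n\le\delta,\qquad\limsup\delta_n\le\delta$$
for every seeded convex steganalyzer sequence of radius $L$ and secure capacity at least $C$. The supremum of these rates is $R^*(C)$.

## II. Bounds on the Guaranteed Rate

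### A. Main Result

Define
$$\underline R(C):=\max\Big\{\frac{2C^2}{1+2C},\;C-\frac1{2e}\Big\}$$
and
$$\overline R(C):=\begin{cases}\frac12\log(1+4\sinh^2C),&C\le\frac12\log2,\\[2pt] C-\frac12\log\frac43,&C\ge\frac12\log2.\end{cases}$$

*Theorem 2.1 (Guaranteed Rate):* Let $C>0$. For every division of the noise between $\sigma_e^2$ and $\sigma_a^2$:

(a) $R^*(C)\ge\underline R(C)$.

(b) If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then $R^*(C)\le\overline R(C)$.

Part (b) remains true if both ends receive a description of the steganalyzer. It also remains true if the steganalyzer consists only of at most two variance tests and $O(n)$ linear tests, each linear test reading a bounded number of samples.

*Corollary 2.1 (Square Law):* If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then
$$\lim_{C\to0}\frac{R^*(C)}{C^2}=2,\qquad \frac12\log\frac43\le\sup_{C>0}\,[C-R^*(C)]\le\frac1{2e}.$$

*Proof:* Comparing power series gives $1+4\sinh^2C\le e^{4C^2}$. Also $C-2C^2\le\frac18<\frac12\log\frac43$. Hence $\overline R(C)\le2C^2$ for all $C$, and both claims follow from the theorem. ∎

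### B. Safe Sets and Mutual Information

For a nonempty compact set $K$, let
$$\mathsf I(K):=\sup_{X\in K}I(X;X+N).$$

*Lemma 2.1:* If a keyed code with $M$ messages has $\epsilon_n+\delta_n\le\beta<1/4$, then
$$\mathsf I(K_n(2\beta))\ge(1-2\beta)\log(M/2)-\log2 .$$

*Proof:* Fix the key and all private randomness so that the bound $\beta$ still holds. For at least half of the messages, the conditional error and detection probabilities sum to at most $2\beta$. Their codewords lie in $K_n(2\beta)$. Apply Fano's inequality to these messages. ∎

### C. Volume Bounds

The code of Section III achieves the rate
$$\rho(K):=\sup_{r\ge0}\rho_r(K),\qquad \rho_r(K):=\frac1n\log\frac{\operatorname{Vol}(K+r\sqrt nB)}{\operatorname{Vol}(\sqrt{n(1+r^2)}\,B)} .$$
We compare it with $\mathsf I(K)$ through the Wills functional,
$$\mathcal W(K):=(2\pi)^{-n/2}\int e^{-d(z,K)^2/2}dz=E\sup_{x\in K}e^{\langle x,N\rangle-|x|^2/2}.$$

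*Lemma 2.2:* For compact $K$ and $0\le t\le1$,
$$\log\mathcal W(tK)\ge(2t-t^2)\,\mathsf I(K).$$

*Proof:* Let $X\in K$, and let $\omega$ be an independent Brownian motion. Put $Y_s=sX+\omega_s$, let $\hat X_s$ be the conditional mean of $X$ given this process up to time $s$, and set
$$q=\int_0^1E|\hat X_s|^2ds .$$
Duncan's theorem [17] states that $I:=I(X;Y_1)=\frac12\int_0^1E|X-\hat X_s|^2ds$. Thus $E|X|^2=2I+q$.

The innovation $\tilde\omega_s=Y_s-\int_0^s\hat X_v\,dv$ is a Brownian motion. Define
$$U=\tilde\omega_1+t\int_0^1\hat X_s\,ds .$$
Adding an adapted drift to Brownian motion costs at most half its expected energy in relative entropy [18]. Hence $D(U\|N)\le t^2q/2$. Moreover,
$$E\langle X,U\rangle=E|X|^2-(1-t)q=2I+tq .$$
The Gibbs variational inequality now gives
$$\log\mathcal W(tK)\ge tE\langle X,U\rangle-\tfrac{t^2}2E|X|^2-D(U\|N)\ge(2t-t^2)I .\qquad∎$$

*Lemma 2.3:* For compact convex $K$, we have $\log\mathcal W(K/\sqrt e)\ge\mathsf I(K)$.

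*Proof:* By approximation from outside, assume that $K$ is a polytope. Let $\Pi$ be the nearest-point map onto $K$. Let $j(z)$ be the dimension of the face whose relative interior contains $\Pi z$.

The points projecting to a given face form the orthogonal sum of that face and its normal cone. Scaling $K$ by $t$ therefore multiplies the contribution of a $j$-dimensional face to $\mathcal W$ by $t^j$. It follows that
$$q(z)=\frac{(2\pi)^{-n/2}\,e^{-(d(z,K)^2+j(z))/2}}{\mathcal W(K/\sqrt e)}$$
is a probability density.

Fix $x\in K$ and let $Z=x+N$. The Lipschitz map $z\mapsto z-\Pi z$ has divergence $n-j(z)$ almost everywhere. Gaussian integration by parts and the inequality $\langle\Pi Z-x,Z-\Pi Z\rangle\ge0$ give
$$E[n-j(Z)]=E\langle Z-x,Z-\Pi Z\rangle\ge E\,d(Z,K)^2 .$$
Consequently $D(x+N\|q)\le\log\mathcal W(K/\sqrt e)$ for every $x\in K$. Mutual information is at most the average of these divergences. ∎

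*Theorem 2.2 (Volume Bound):* For nonempty compact convex $K\subset\mathbb R^n$,
$$\rho(K)\ge\underline R\big(\mathsf I(K)/n\big).$$

*Proof:* For $t>0$,
$$\begin{aligned}
\int e^{-t^2(d(z,K)^2+n)/2}dz&=\int_n^\infty\tfrac{t^2}2e^{-t^2s/2}\operatorname{Vol}(K+\sqrt{s-n}\,B)\,ds\\
&\le e^{n\rho(K)}\int_0^\infty\tfrac{t^2}2e^{-t^2s/2}\operatorname{Vol}(\sqrt sB)\,ds\\
&=e^{n\rho(K)}(2\pi/t^2)^{n/2}.
\end{aligned}$$
Thus $\rho(K)\ge\frac1n\log\mathcal W(tK)-t^2/2$. With $c=\mathsf I(K)/n$, apply Lemma 2.2 with $t\to2c/(1+2c)$, and Lemma 2.3 with $t=e^{-1/2}$. ∎

## III. A Polynomial-Time Code

### A. Achievable Rate

*Theorem 3.1 (Black-Box Code):* Fix $L,R>0$ and $0<\gamma\le1$. There is a black-box scheme with at least $e^{nR}$ messages, whose encoder takes a tolerance $\delta\in[1/n,1/4]$, with the following property. For every convex steganalyzer of radius $L$ satisfying
$$x_0+\tfrac1nB\subseteq K_n(\delta/2),\qquad\rho(K_n(\delta))\ge R+\gamma,$$
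we have $\epsilon_n=o(1)$ and $\delta_n\le\delta+o(1)$. The exponent of the running time depends on $L$, $R$ and $\gamma$.

Write $K=K_n(\delta)$. The encoder builds a uniform point $U$ of a neighborhood of $K$, one short block at a time. It then sends the point of $K$ nearest to $U$. Each block carries as many symbols as its conditional entropy allows.

We first assume exact sampling and projection. Appendix A implements these operations from queries.

### B. Construction

*1) Radius:* We have $\rho_r(K)\le\log\big((L+r)/\sqrt{1+r^2}\big)\le L/r$, so only $r\le L/R$ matters. Rounding $r$ up to a positive multiple of $\gamma/2$ lowers $\rho_r$ by at most $\gamma/4$. By estimating volumes, the encoder therefore finds a radius $r$ in a fixed finite list with
$$\rho_r(K)\ge R+\gamma/2 .$$
Put $\hat K=K+r\sqrt nB$ and $h_0=\frac12\log\big(2\pi e(1+r^2)\big)$.

*2) Blocks and Cells:* Let
$$\alpha=\gamma/24,\quad w=\lceil\log_2n\rceil,\quad b=\lceil w/\alpha\rceil,\quad m=\lfloor n/b\rfloor .$$
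The key contains a uniformly random orthonormal basis. Coordinates in this basis are split into $m$ blocks of length $b$ and a remainder.

Partition $\mathbb R^b$ into cubic *cells* of side $\alpha$. By comparison of volumes, a ball of radius $(1+\alpha)\sqrt{b(1+r^2)}$ meets at most
$$N_0=e^{bh_0}(1+2\alpha)^b\alpha^{-b}=n^{O(1)}$$
cells. Put $s=\lceil\log_2N_0\rceil+w$ and $\ell(k)=s+(k+1)w$.

*3) Outer Code:* Let $\lambda=\alpha/(L+r)^2$ and $k_0=\lceil nR/(w\log2)\rceil$. Choose an integer constant $\Lambda$ so that, for large $n$,
$$\Lambda w\log2\ge\tfrac b2\log(\pi/\lambda),\qquad m\Lambda\ge k_0. \tag{1}$$
Encode the message with a Reed–Solomon code over $\mathbb F_{2^w}$ of dimension $k_0$ and length $m\Lambda\le2^w$. Assign symbols $c_{i,1},\dots,c_{i,\Lambda}$ to block $i$.

For each block, the key contains a pairwise independent hash $H_i$ from cells to $\ell(\Lambda)$ bits, and a uniform pad of the same length. Only cells in $[-n,n]^b$ are needed, so a random affine map over $\mathbb F_2$ serves as the hash. All parts of the key are independent, with separate hashes and pads for each radius in the list.

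*4) Encoder:* For $i=1,\dots,m$, let $p_i$ be the conditional density of block $i$ of a uniform point of $\hat K$, given the blocks already chosen.

1. Draw $J=n2^{\ell(\Lambda)}=n^{O(1)}$ independent candidates from $p_i$, and hash their cells.
2. Let $k_i$ be the largest $k\in\{1,\dots,\Lambda\}$ for which the empirical law of the first $\ell(k)$ hash bits is within $b^{-1/4}$ of uniform in total variation. If there is none, set $k_i=0$, let $U_i$ be a uniformly chosen candidate, and go to the next block.
3. Form the string $(0^s,k_i,c_{i,1},\dots,c_{i,k_i})$ of length $\ell(k_i)$. Add the corresponding prefix of the pad to obtain a target $T_i$.
4. Draw $T_i'$ given $T_i$ from a maximal coupling of the uniform law and the empirical law. Choose $U_i$ uniformly among the candidates whose hash begins with $T_i'$.

Complete $U$ by sampling the remainder conditionally. Send the nearest point $x\in K$. Then $|x-U|\le r\sqrt n$, and the probability of detection is at most $\delta$.

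*5) Decoder:* For block $i$, list the cells within distance $(1+\alpha)\sqrt{b(1+r^2)}$ of $Z_i$. Keep those whose first $s$ hash bits equal the first $s$ pad bits. If exactly one remains, remove the pad from its hash, and read the count and up to $\Lambda$ symbols. All unread symbols are erasures.

The decoder does this for every radius in the list. It selects the radius that yields the most symbols and decodes the Reed–Solomon code.

### C. Analysis

*Lemma 3.1:* In the original coordinates, $U$ is uniform on $\hat K$ and independent of the basis and the hashes.

*Proof:* Condition on the basis, all hashes, the earlier blocks and the current candidates. The fresh pad makes $T_i$ uniform, so $T_i'$ has the empirical law. The index of the selected candidate is therefore uniform, as it also is when $k_i=0$. Averaging over the candidates shows that $U_i$ has density $p_i$. ∎

*Lemma 3.2:* Uniformly in $i$, with high probability the decoder reads exactly the $k_i$ symbols placed in block $i$.

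*Proof:* The total noise $N$ is independent of $x-U$. Hence $|Z-U|^2\le n(1+r^2)+o(n)$ with high probability. The basis is independent of $Z-U$, and $b\to\infty$. So with high probability block $i$ contains a fraction $(1+o(1))b/n$ of this squared norm, and the cell of $U_i$ is listed.

By Lemma 3.1, $H_i$ is independent of this cell and of the list. Another listed cell shares its first $s$ hash bits with probability at most $N_02^{-s}\le1/n$. The coupling fails with probability at most $b^{-1/4}$. This settles the case $k_i\ge1$.

If $k_i=0$, the pad is never used. Some listed cell then matches it with probability at most $1/n$. ∎

*Lemma 3.3:* With high probability,
$$\sum_ik_i\,w\log2\ge n\big(\rho_r(K)-6\alpha-o(1)\big).$$

*Proof:* Let $h_i$ be the differential entropy of $p_i$, and let $\iota_i=-\log p_i(U_i)$. The density $p_i$ is log-concave [16]. For any log-concave density $p$ on $\mathbb R^b$, the variance of $\log p$ under $p$ is at most $b$ [19]. Therefore
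$$E\sum_i|\iota_i-h_i|\le m\sqrt b=o(n). \tag{2}$$
The joint density of the first $mb$ coordinates is at most $(2(L+r)\sqrt n)^b/\operatorname{Vol}(\hat K)$. Thus
$$\sum_i\iota_i\ge\log\operatorname{Vol}(\hat K)-O(\log^2n). \tag{3}$$

We next bound $k_i$ in terms of $h_i$, conditionally on the past. By Chebyshev's inequality, $p_i$ is within $b^{-1/2}$ in total variation of a density bounded by $2e^{-h_i+b^{3/4}}$. Under that density, each cell has probability at most $2\alpha^be^{-h_i+b^{3/4}}$.

The leftover hash lemma [20] states that if no value has probability above $p$, then its pairwise independent $\ell$-bit hash is at expected total variation distance at most $\frac12\sqrt{2^\ell p}$ from uniform. Replacing a law by its empirical law adds at most $\sqrt{2^\ell/J}\le n^{-1/2}$ in expectation.

By Markov's inequality, any given $k\in\{1,\dots,\Lambda\}$ with
$$\ell(k)\log2\le h_i-b\log\alpha-2b^{3/4}$$
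therefore passes the test in Step 2 with probability $1-O(b^{-1/4})$. Take the largest such $k$, and use $w\le\alpha b$ and the definition of $s$. With the same probability,
$$k_iw\log2\ge\min\{h_i-bh_0-5\alpha b,\ \Lambda w\log2\}. \tag{4}$$
If there is no such $k$, the right side is nonpositive. With high probability, (4) fails for only $o(m)$ blocks, at a total cost of $o(n)$.

It remains to bound the effect of the cap $\Lambda$. Let
$$e_i=\big(\iota_i-\tfrac b2\log(\pi/\lambda)-\lambda|U_i|^2\big)_+ .$$
The exponential of the expression in parentheses is a Gaussian density divided by $p_i$, evaluated at $U_i$. Hence $Ee_i\le1$. By (1) and (2), with high probability,
$$\sum_i(h_i-\Lambda w\log2)_+\le\lambda|U|^2+\sum_ie_i+\sum_i|\iota_i-h_i|\le\alpha n+o(n).$$
Now sum (4), using (2), (3) and $\log\operatorname{Vol}(\sqrt{n(1+r^2)}B)=nh_0-O(\log n)$. ∎

*Proof of Theorem 3.1:* By Lemma 3.3, with high probability the encoder places at least $k_0+\Omega(m)$ symbols. By Lemma 3.2, only $o(m)$ blocks are misread, and each affects at most $\Lambda$ symbols.

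For any other radius, all pads are unused, so only $o(m)$ symbols are read. The correct radius is therefore selected. The number of unerased symbols exceeds $k_0$ by more than twice the number of errors, so Reed–Solomon decoding succeeds. ∎

*Proof of Theorem 2.1(a):* Let $0<R<\underline R(C)$. Choose $C'<C$ and $\gamma\in(0,1]$ with $\underline R(C')>R+\gamma$. The stego-channel has codes of rate $C'$ with $\beta_n=\epsilon_n+\delta_n\to0$. Suppose that
$$\max\{2\beta_n,\,2\delta_n^0,\,1/n\}\le\delta\le1/4. \tag{5}$$
Lemma 2.1 and Theorem 2.2 give $\rho(K_n(\delta))\ge R+\gamma$ for large $n$, so Theorem 3.1 applies. Every fixed $\delta\in(0,1/4]$ eventually satisfies (5). ∎

A tolerance that tends to zero while satisfying (5) gives $\epsilon_n,\delta_n\to0$, as in the definition of secure capacity.

## IV. Hard Steganalyzers

### A. Geometric Intuition

A random code of small rate $C$ needs power about $2C$. In a typical direction, however, its convex hull extends only about $2C\sqrt n$ from the origin. A ball of that radius has power $4C^2$ and capacity about $2C^2$.

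The average of many independent hulls lies essentially inside this ball. We will construct a steganalyzer that permits the encoder to select individual hulls on more than a few blocks only by solving an NP-hard problem.

### B. Averages of Codes

Fix $c>0$ and $0<\gamma<c$, and put $a=2\sinh c$. A *random code* in $\mathbb R^d$ will mean $\lfloor e^{d(c-\gamma/2)}\rfloor$ independent uniform points on the sphere of squared radius $d(e^{2c}-1)$. Its expected error probability in unit Gaussian noise tends to zero as $d\to\infty$ [21].

The cap $\{\langle u,x\rangle\ge\theta|x|\}$ occupies at most a fraction $(1-\theta^2)^{(d-1)/2}$ of a sphere. Since $a^2=(e^{2c}-1)(1-e^{-2c})$, a random code $\mathcal C$ satisfies
$$\Pr\Big\{\max_{x\in\mathcal C}\langle u,x\rangle>a\sqrt d\Big\}\le e^{c-\gamma d/2} \tag{6}$$
for every fixed unit vector $u$.

*Lemma 4.1:* There is $\eta>0$, depending only on $c$ and $\gamma$, with the following property. For every integer $\Sigma$ and all sufficiently large $d$, there are finite sets $\mathcal C_1,\dots,\mathcal C_\Sigma\subset\mathbb Q^d\cap e^c\sqrt dB$ such that:

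1. $\mathsf I(\mathcal C_l)\ge d(c-\gamma)$ for every $l$.
2. If $x_l\in\operatorname{conv}\mathcal C_l$, $0\le p_l\le\eta$ and $\sum_lp_l\le1$, then $\big|\sum_lp_lx_l\big|\le(a+2\gamma)\sqrt d$.

*Proof:* Take independent random codes. By Fano's inequality, property 1 holds strictly with probability tending to one.

Choose a net of the unit sphere with mesh $\gamma e^{-c}/2$ and at most $(1+4e^c/\gamma)^d$ points. Fix an integer $k>\frac2\gamma\log(1+4e^c/\gamma)$. By (6), the probability that $k$ of the codes exceed $a\sqrt d$ in a common net direction is at most
$$(1+4e^c/\gamma)^d\,\Sigma^k\,e^{k(c-\gamma d/2)}\longrightarrow0 .$$
Outside this event, in every direction at most $k$ codes exceed $(a+\gamma/2)\sqrt d$. A sufficiently small perturbation to rational points preserves property 1 and the norm bound, and leaves at most $k$ codes above $(a+\gamma)\sqrt d$ in any direction.

Taking the direction of $\sum_lp_lx_l$ bounds its norm by $(a+\gamma+k\eta e^c)\sqrt d$. Set $\eta=\gamma e^{-c}/k$. ∎

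### C. The Reduction

A *Label Cover* instance is a biregular bipartite graph on $V\cup V'$, with a map $\phi_e$ from $\{1,\dots,\Sigma\}$ to itself for each edge. A labeling $l$ satisfies the edge $e=(v,u)$, where $v\in V$ and $u\in V'$, if $\phi_e(l(v))=l(u)$.

We use the following theorem [22], [23]. For every $\xi>0$ there are constants $\Sigma,D$ for which, with degrees at most $D$, it is NP-hard to distinguish:

- YES instances, in which some labeling satisfies all edges;
- NO instances, in which every labeling satisfies at most a fraction $\xi$.

*Theorem 4.1 (Capacity Gap):* Let $C>0$ and $R'>\overline R(C)$. For suitable constants $\xi$ and $L$, there is a polynomial-time map from Label Cover instances to steganalyzers of the form in Theorem 2.1, with radius $L$ and seed $0$, such that for large $n$:

1. A YES instance admits a code of rate at least $C$ with $\epsilon_n+\delta_n=o(1)$.
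2. A NO instance has $\mathsf I(K_n(1/4))\le nR'$.

All estimates are uniform over instances.

*Proof:* Fix $c$ and $\gamma$, and take $\eta$ from Lemma 4.1. Fix $\beta\in(0,1/6)$ and set $\xi=\beta\eta/8$. This determines $\Sigma$ and $D$. Choose $d\ge(D+1)\Sigma/\beta$ large enough for the lemma.

**Construction:** Each $v\in V$ receives coordinates $(p_v,x_v)\in\mathbb R^\Sigma\times\mathbb R^d$. Each $u\in V'$ receives coordinates $q_u\in\mathbb R^\Sigma$. Let $n$ be the total number of coordinates. Since $|V'|\le D|V|$, the $p$ and $q$ coordinates number at most $\beta n$.

Let $\mathbf e_l$ be the standard basis of $\mathbb R^\Sigma$, and define the fixed rational polytope
$$G=\operatorname{conv}\big(\{0\}\cup\{(\mathbf e_l,x):x\in\mathcal C_l,\ 1\le l\le\Sigma\}\big).$$
For all vertices, edges $e=(v,u)$ and labels $l$, impose
$$(p_v,x_v)\in G,\quad q_u\ge0,\quad\sum_lq_u(l)\le1,\quad p_v(l)\le q_u(\phi_e(l)). \tag{7}$$
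Write these constraints as $\langle a_j,x\rangle\le b_j$, with $|a_j|=1$ and $1\le j\le T=\Theta(n)$. Each involves a bounded number of coordinates, and each coordinate occurs in a bounded number of them.

The permissible set is
$$\mathcal P_n=\{y:|y|\le L\sqrt n,\ \ \langle a_j,y\rangle\le b_j+\tau_j\text{ for all }j\},$$
where $L=\lceil e^c+2\rceil$. We choose
$$\tau_j\in\sigma_e\sqrt{2\log T}+[1/n,\,2/n]$$
so that each test has a short rational description.

A solution of (7) has norm at most $e^c\sqrt n$. The Gaussian tail at $\sqrt{2\log T}$ is $o(1/T)$. So every point within $1/n$ of a solution is detected with probability $o(1)$. In particular, $0$ is a seed.

**YES instances:** Fix a satisfying labeling, and set $p_v=\mathbf e_{l(v)}$ and $q_u=\mathbf e_{l(u)}$. Every choice of $x_v\in\mathcal C_{l(v)}$ then solves (7).

The blocks are independent channels of finitely many types. With independent optimal inputs, the information density has mean at least $|V|d(c-\gamma)$ and variance $O(n)$. Random coding therefore achieves every rate below $(1-\beta)(c-\gamma)$.

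**NO instances:** Let $x\in K_n(1/4)$, so that $|x|\le L\sqrt n$. We claim that for fixed $\zeta>0$, it violates only $o(n)$ of the inequalities (7) by more than $\zeta$.

This is immediate if $\sigma_e=0$. Otherwise, $\Omega(n)$ such violations would include $\Omega(n)$ on disjoint sets of coordinates. The corresponding tests are triggered independently. Each has probability at least the Gaussian tail at $\sqrt{2\log T}-\zeta/(2\sigma_e)$, and $T$ times this tail tends to infinity. Then $x$ would be detected with high probability, which proves the claim.

Call $v\in V$ *clean* if all inequalities involving $v$ or its neighbors hold to within $\zeta$. All but $o(n)$ vertices are clean. Call a clean vertex *heavy* if $p_v(l)\ge\eta/2$ for some $l$.

As $\zeta\to0$, the distance from a clean block to $G$ tends to zero uniformly. For sufficiently small fixed $\zeta$, Lemma 4.1 therefore gives
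$$|x_v|\le(a+3\gamma)\sqrt d$$
for every clean vertex that is not heavy.

We now bound the number of heavy vertices. Give each a label $l(v)$ with $p_v(l(v))\ge\eta/2$. For small $\zeta$, every neighbor $u$ has $q_u(\phi_e(l(v)))\ge\eta/4$. The positive entries of $q_u$ sum to at most 2, so at most $8/\eta$ entries are this large. Label $u$ uniformly among them. Each edge at a heavy vertex is then satisfied with probability at least $\eta/8$. Since the graph is biregular, at most a fraction $8\xi/\eta=\beta$ of $V$ is heavy.

Thus every $x\in K_n(1/4)$ has a set $S(x)$ of at most $3\beta n$ coordinates outside which its squared norm is at most $(a+3\gamma)^2n$. For an input $X\in K_n(1/4)$, use
$$I(X;Z)\le H(S(X))+I(X;Z\mid S(X)),$$
and apply the Gaussian capacity bound inside and outside $S(X)$. This gives
$$\frac{\mathsf I(K_n(1/4))}n\le\frac12\log\big(1+(a+3\gamma)^2\big)+H_b(3\beta)+\frac{3\beta}2\log\Big(1+\frac{L^2}{3\beta}\Big),$$
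where $H_b$ is the binary entropy. Since $L$ depends only on $c$, the right side tends to $\frac12\log(1+4\sinh^2c)$ as $\gamma,\beta\to0$.

**Choice of parameters:** For $C\le\frac12\log2$, take $c$ slightly above $C$, and take $\gamma$ and $\beta$ small.

For larger $C$, take $c=\frac12\log2$. The gap between the two cases then approaches $\frac12\log\frac43$. Append new coordinates making up a small fraction $\theta$ of the total. Subject them to one variance test with threshold $P+\sigma_e^2$, where
$$(1-\theta)(1-\beta)(c-\gamma)+\tfrac\theta2\log(1+P)$$
slightly exceeds $C$. Inputs of any fixed power below $P$ pass this test with high probability, and safe inputs have power at most $P+o(1)$.

The new coordinates thus contribute $\frac\theta2\log(1+P)$ in both cases. After enlarging $L$ to bound the whole signal, the gap approaches $\frac{1-\theta}2\log\frac43$. Take $\theta$, $\gamma$ and $\beta$ sufficiently small. ∎

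*Proof of Theorem 2.1(b):* Suppose that a rate $R>\overline R(C)$ is guaranteed, even with explicit descriptions. Choose $R'$ between $\overline R(C)$ and $R$, and apply Theorem 4.1. Enlarge $L$ so that the variance test of radius $L$ alone has capacity at least $C$. Choose $\delta\le1/32$ with $(1-8\delta)R>R'$, and take the corresponding scheme.

On all sufficiently large YES instances, it has $\epsilon_n+\delta_n\le3\delta$. Otherwise, place infinitely many failing instances in one steganalyzer sequence, and use the variance test at all other lengths. This sequence is seeded and has capacity at least $C$, which contradicts the guarantee.

On all sufficiently large NO instances, Lemma 2.1 forces $\epsilon_n+\delta_n>4\delta$. Simulating the scheme and the channel distinguishes the two cases in randomized polynomial time. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### D. An Unconditional Bound

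Without encoder noise, the square law for black-box schemes needs no complexity assumption.

*Theorem 4.2 (Query Bound):* Let $\sigma_e=0$, $C>0$ and $R>\frac12\log(1+4\sinh^2C)$. There are $L,\kappa>0$ with the following property. For every black-box encoder of rate $R$ making at most $e^{\kappa n}$ queries, some seeded convex steganalyzer of radius $L$ and secure capacity at least $C$ forces
$$\epsilon_n+\delta_n\ge1-o(1).$$
The decoder may know the steganalyzer and use unlimited time.

*Proof:* Choose $c$ and $\gamma$ with $c-\gamma/2>C$ and $\frac12\log(1+a^2)<R$. Let $\mathcal C$ be a random code in $\mathbb R^n$, and set
$$\mathcal P_n=\operatorname{conv}(a\sqrt nB\cup\mathcal C),$$
with seed $0$. By (6), applied in the direction of $y$, a fixed point $y$ outside the ball belongs to $\mathcal P_n$ with probability at most $e^{c-\gamma n/2}$.

Take $\kappa=\gamma/4$. Run the encoder against the ball, and count its output as one more query. This run is independent of $\mathcal C$. With high probability, all its answers agree with those for $\mathcal P_n$.

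Up to $o(1)$, an undetected and correctly decoded transmission therefore yields a success for a code of power $a^2$, with $\mathcal C$ as common randomness. By the strong converse for the Gaussian channel [21], this has probability $o(1)$. Markov's inequality gives, for each large $n$, a realization of $\mathcal C$ that is a reliable code and leaves the given encoder a vanishing probability of success. ∎

## V. Previous Work Revisited

### A. Variance Steganalyzer

Let $\mathcal P_n=\{|y|^2\le nc\}$ with $c>\sigma_e^2$. For fixed $\delta>0$, the safe set is a ball of radius $(a+o(1))\sqrt n$, where $a^2=c-\sigma_e^2$. Since
$$\sup_r\frac{a+r}{\sqrt{1+r^2}}=\sqrt{1+a^2},$$
Theorem 3.1 achieves every rate below
$$\frac12\log\frac{c+\sigma_a^2}{\sigma_e^2+\sigma_a^2}.$$
This is the secure capacity found in [1, Thm. 4.2], so the general code loses nothing on that example.

### B. Entropy Power Bounds

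Suppose that $K$ has the volume of a ball of radius $a\sqrt n$. The Brunn–Minkowski inequality and the same optimization give
$$\rho(K)\ge\tfrac12\log(1+a^2).$$
This is the entropy power lower bound used in [5], [6]. Taking $\sigma_e=0$, Theorem 3.1 attains it in polynomial time for every seeded convex input constraint of bounded power, given a membership test and a shared key.

### C. The General Formula

The ratio $C/\overline R(C)$ is unbounded as $C\to0$. By Theorem 4.1, it is therefore NP-hard to estimate, within any constant factor, how much information passes an explicitly described convex steganalyzer. This holds even for a passive adversary, where $\sigma_a=0$.

## VI. Conclusions

For seeded convex steganalyzers of bounded power in Gaussian noise, a positive secure capacity can always be exploited in polynomial time. A shared key and black-box access at the encoder suffice. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best rate that can be guaranteed is $(2+o(1))C^2$ for small $C$, and a full description of the steganalyzer does not improve the leading constant.

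The exact value of $R^*(C)$ for fixed $C>0$ remains open. For large $C$, the bounds differ by about 0.058 bit per sample. The code also has a large running-time exponent, so it establishes feasibility rather than a practical method. As in [1], security refers to the given steganalyzer only.

## Appendix A
### Implementation from Queries

Call a convex body of dimension at most $n$ *accessible* if two conditions hold.

- It lies between known concentric balls whose radii are inverse polynomial and polynomial in $n$.
- For every inverse polynomial $\eta$, membership can be decided in randomized polynomial time for points farther than $\eta$ from its boundary.

For an accessible body, the following take polynomial time, with any prescribed inverse polynomial error and failure probability:

- minimizing the distance to a given point [24, Thms. 1, 14 and 15];
- sampling uniformly in total variation, and estimating the volume in relative error [25], [26].

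It remains to check that the bodies used in Section III are accessible.

*1) The Safe Set:* Let $f(x)=\Pr\{x+N_e\in\mathcal P_n\}$. The seed satisfies $\log f(x_0)\ge\log(1-\delta)+\delta/2$. For $0<\eta<1$, log-concavity gives
$$\begin{aligned}
x\in x_0+(1-\eta)(K-x_0)&\ \Longrightarrow\ \log f(x)\ge\log(1-\delta)+\eta\delta/2,\\
x\notin x_0+(1+\eta)(K-x_0)&\ \Longrightarrow\ \log f(x)\le\log(1-\delta)-\eta\delta/2 .
\end{aligned}$$
Since $\delta\ge1/n$, polynomially many queries with simulated noise distinguish these cases. Also $x_0+\frac1nB\subseteq K\subseteq x_0+2L\sqrt nB$, so $K$ is accessible.

Distances to $K$ can therefore be computed, which makes $\hat K$ accessible. An approximate nearest point is brought inside $K$ by shrinking it slightly toward $x_0$. This is done in the original coordinates with private randomness. It gives $|x-U|\le r\sqrt n+1$, which suffices for Lemma 3.2.

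*2) The Slices:* To draw a candidate, sample a complete uniform point of the slice of $\hat K$ determined by the earlier blocks. Retain the complete point belonging to the selected candidate. It lies in the next slice, and the proof of Lemma 3.1 shows that it is uniform on $\hat K$.

With probability at least $1-n^{-2}$, this point lies in $x_0+(1-n^{-3})(\hat K-x_0)$. It is then the center of a ball of radius $rn^{-3}$ inside $\hat K$. By convexity, distances to the boundary within the next slice and within $\mathbb R^n$ then differ by at most a polynomial factor. That slice is therefore accessible. A union bound covers all slices.

The encoder makes polynomially many calls to these procedures. Choosing each error sufficiently small changes the probabilities of error and detection by $o(1)$. ∎
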